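# Limits of pivot selection for ranking on the majority tournament

Claude

*Autonomous unpublished manuscript*

We consider the pivoting algorithm for the minimum feedback arc set problem in tournaments. With uniformly random pivots, it is a 3-approximation algorithm for unweighted instances, and a 5-approximation algorithm when run on the majority tournament of weights that satisfy the probability constraints. Van Zuylen and Williamson showed how to replace random pivots by carefully chosen ones. We ask how much any choice of pivots can achieve.

We construct explicit tournaments on which *every* sequence of pivots costs at least $1+\log_2 e-\varepsilon\approx 2.44$ times the optimum. For the majority tournament under probability constraints the bound is $1+2\log_2 e-\varepsilon\approx 3.89$. Hence the factor 3 that van Zuylen and Williamson obtain by rounding a linear program cannot be obtained by pivot selection alone. Both constants are tight up to $O(\eta)$ for instances in which the backward arcs of an optimal ranking have density at most $\eta$ around every vertex and at every scale. For unrestricted instances we do not determine the best constants, but we show that they are below 3 and 5: a slightly biased random pivot achieves $3-\frac1{2000}$ and $5-\frac1{1000}$ in expectation.

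*Key words:* Minimum Feedback Arc Set in Tournaments; Pivoting; Quicksort; Approximation Algorithm; Lower Bound

*MSC Subject Classification:* Primary: 68W25, 68W40; Secondary: 05C20, 68P10

## 1. Introduction.

We consider the problem of ranking a set of elements from pairwise preferences that may contain cycles. A natural approach is to ignore the cycles and run Quicksort: choose a pivot, put the elements that are preferred to it on its left and the others on its right, and recurse on both sides.

Suppose, for example, that $n$ players are ordered by strength and that the stronger player wins every game, except that the weakest beats the strongest. If one of these two is the first pivot, the output contradicts $n-2$ results. With any other first pivot it contradicts one. A random pivot therefore pays almost three times the optimum in expectation, while a well chosen pivot loses nothing. This leads to the question of whether good pivots always exist.

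Formally, an instance of the *weighted feedback arc set problem* consists of a set $V$ of $n$ vertices and nonnegative weights $w_{(i,j)}$. A ranking $\pi$ has cost
$$\mathrm{cost}(\pi)=\sum_{\pi(i)<\pi(j)}w_{(j,i)},$$
and $OPT$ is the minimum cost. We assume throughout the *probability constraints* $w_{(i,j)}+w_{(j,i)}=1$. The instance is *unweighted* if all weights are 0 or 1. Its *majority tournament* contains the heavier arc of each pair, with ties broken arbitrarily.

We call a ranking a *pivot ranking* if some choice of pivots produces it from the majority tournament. The *best-pivot ratio* of an instance with $OPT>0$ is the least cost of a pivot ranking divided by $OPT$. A lower bound on this ratio applies to all pivot rules, including those that have unlimited time and know an optimal solution.

### 1.1 Related work.

Ailon, Charikar and Newman [1] prove the factors 3 and 5 for uniformly random pivots. They also record the example above, which they attribute to Schudy. Ailon and Mohri [2] bound the expected Kendall tau distance between the output and an arbitrary ranking.

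Van Zuylen and Williamson [11] give each pair a budget and choose the pivot that minimizes a ratio of cost to budget. For an unweighted instance, their Theorem 2.1 gives a pivot ranking of cost at most $3\,OPT$ when the budgets come from the standard linear program, since every directed triangle then has total budget at least 1. Under probability constraints their Theorem 2.4 also achieves 3, but it replaces the majority tournament by a rounded solution of the linear program. Kenyon-Mathieu and Schudy [9] give a polynomial time approximation scheme by other methods. Our lower bounds thus concern the pivoting method, and not the complexity of the problem.

The closest earlier result is for clustering. Fischer, Kipouridis, Klausen and Thorup [7] show that on a complete graph minus a perfect matching, every pivot order for correlation clustering has ratio $3-o(1)$. In that setting random pivots are optimal in the worst case. Cohen-Addad, Fan, Lee and de Mesmay [5] prove a lower bound for all pivot orders in ultrametric fitting. We are not aware of a comparable result for ranking.

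Alonso et al. [3] and Geissmann and Penna [8] study the inversions left by particular sorting algorithms when comparisons err at random. In our setting the errors are fixed, and the pivot rule may inspect all of them.

Our upper bounds use three known ideas: dyadic grids with a random shift [4] and a random scale [6], median-of-three pivots [10], and accounting by triples of vertices [1, 2, 11].

### 1.2 Our results.

In Section 3 we construct unweighted instances with best-pivot ratio at least $1+\log_2e-\varepsilon$, and weighted instances with best-pivot ratio at least $1+2\log_2e-\varepsilon$. The second number exceeds 3, so the change of tournament in Theorem 2.4 of [11] is necessary. Our weights do not satisfy the triangle inequality, and we make no claim about that special case.

In Section 4 we show that these are the right constants for locally sparse instances. Suppose that, in some optimal ranking and for every $r$, each vertex has at most $\eta r$ backward arcs to vertices within $r$ positions of it. Then the best-pivot ratio is at most $1+\log_2e+O(\eta)$ without weights and $1+2\log_2e+O(\eta)$ with weights. This class allows order $\eta n^2$ backward arcs, and for every $\eta>0$ it contains the large instances of Section 3.

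In Section 5 we give a simple randomized pivot rule with expected running time $O(n\log n)$ and factors $3-\frac1{2000}$ and $5-\frac1{1000}$, with no sparsity assumption. The gain is small, but it shows that the analogue for ranking of the lower bound in [7] is false.

The supremum of the best-pivot ratio over all unweighted instances therefore lies between $2.4426$ and $2.9995$. Under probability constraints it lies between $3.8853$ and $4.999$. We leave the exact values open.

## 2. Pivoting and conflicts.

We recall the algorithm of [1, 11] for a tournament $G=(V,A)$. It is first called with $S=V$, and it returns nothing if $S$ is empty.

> **FAS-Pivot**$(S)$
>
> Choose any $k\in S$.
> Let $S_k^-=\{i\in S:(i,k)\in A\}$ and $S_k^+=\{i\in S:(k,i)\in A\}$.
> Output FAS-Pivot$(S_k^-)$, then $k$, then FAS-Pivot$(S_k^+)$.

We identify a call with its vertex set. Every vertex is eventually a pivot, and the vertices of a call are consecutive in the output.

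Fix a *reference ranking* $\sigma$, and number the vertices $1,\dots,n$ in this order. A pair $\{i,j\}$ with $i<j$ is a *conflict* if $(j,i)\in A$. Let $B$ be the set of conflicts. The words *adjacent*, *neighbor*, *degree* and *walk* refer to the undirected graph $(V,B)$, and $N(v)$ is the set of neighbors of $v$. The *distance* between $u$ and $v$ is $|u-v|$. We call $B$ *$\eta$-sparse* if
$$|\{u\in N(v):|u-v|\le r\}|\le\eta r\qquad\text{for all }v\in V\text{ and }r>0.$$

A vertex $v$ *errs* at a pivot $k$ if it is in the call in which $k$ is chosen and is adjacent to $k$. This happens exactly when $v$ is sent to the side of $k$ that disagrees with $\sigma$. A pair is *inverted* in $\pi$ if $\pi$ and $\sigma$ order it differently, and $\mathrm{inv}(\pi)$ is the number of inverted pairs.

Ailon and Mohri [2] show that for every tournament and every reference ranking, uniformly random pivots give
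$$\mathbb E[\mathrm{inv}(\pi)]\le 2|B|. \tag{1}$$
All our results concern the constant 2 in this inequality.

**Lemma 2.1** *Let $G$ be the majority tournament, let $\sigma$ be optimal, and let $\pi$ be a possibly random ranking with $\mathbb E[\mathrm{inv}(\pi)]\le c|B|$. Then $\mathbb E[\mathrm{cost}(\pi)]\le(1+2c)\,OPT$. If the instance is unweighted, then $\mathbb E[\mathrm{cost}(\pi)]\le(1+c)\,OPT$.*

Proof. Inverting a pair increases the cost by at most 1. The ranking $\sigma$ pays at least $\frac12$ for each conflict, and it pays 1 in the unweighted case. □

## 3. A lower bound for every choice of pivots.

The idea of the construction is as follows. Consider a window of $2D$ consecutive vertices. If errors did not interfere with each other, the first pivot in the window would be compared with the farther end of the window, which is at distance between $D$ and $2D$. An error at distance $d$ causes about $d$ inversions. So if a fraction $K/d$ of the distances near $d$ are conflicts, each window costs about $K$, wherever its first pivot lies. There is about one window per vertex, whereas the number of conflicts per vertex is only $\int_D^{2D}(K/x)\,dx=K\ln2$.

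The difficulty is that errors do interfere. A rule can pivot on a misplaced vertex in order to remove, cheaply, the neighbors of a later pivot. We limit this effect by choosing conflict distances that satisfy no short linear relation.

### 3.1 The instance.

Let $L$ be a large integer and let $K=L^2$. Let $\Delta$ be the least integer with $(1+1/K)^\Delta\ge2$, so that $\Delta=K\ln2+O(1)$. Define
$$D=K^\Delta,\qquad n=LD,\qquad d_j=K^{\Delta-j}(K+1)^j\quad(0\le j\le\Delta).$$
Then
$$D=d_0<\dots<d_{\Delta-1}<2D\le d_\Delta,\qquad d_{j+1}-d_j=d_j/K.$$
Let $G_L$ be the tournament on $\{1,\dots,n\}$ whose conflicts are the pairs at distance $d_0,\dots,d_{\Delta-1}$. Every degree is at most $2\Delta$, we have $|B|\le\Delta n$, and $B$ is $(2\Delta/D)$-sparse. Asymptotic notation in this section refers to $L\to\infty$. Note that $D$ grows faster than any power of $K$.

**Lemma 3.1** *Two distinct vertices have at most two common neighbors. Two distinct nonadjacent vertices are joined by at most six walks of length two or three.*

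Proof. There is no nontrivial relation $\sum_ja_jd_j=0$ with integers $|a_j|\le6$. Indeed, take the largest $j$ with $a_j\ne0$, divide by $K^{\Delta-j}$, and reduce modulo $K$. This gives $K\mid a_j$, a contradiction.

For a walk of length at most three from $k$ to $k'\neq k$, let $a_j$ be the number of steps $+d_j$ minus the number of steps $-d_j$. By the previous paragraph, all such walks have the same nonzero vector $a$. The norm $\|a\|_1$ is at most the length of the walk and has the same parity.

A walk of length two thus has $\|a\|_1=2$, and its steps are determined up to order. If $k$ and $k'$ are nonadjacent, then $\|a\|_1\ge2$. Every walk of length two or three between them then has length exactly $\|a\|_1$, and its steps are again determined up to order. □

**Lemma 3.2** *Any ranking $\pi$ inverts at most $(8\Delta/D)\,\mathrm{inv}(\pi)$ conflicts.*

Proof. Let $I(v)$ be the number of inverted pairs containing $v$. If a conflict $\{x,y\}$ is inverted, every vertex between $x$ and $y$ is inverted with at least one of them. Counting the pair itself, we get $I(x)+I(y)\ge D$. At most $4\,\mathrm{inv}(\pi)/D$ vertices have $I(v)\ge D/2$, and each lies in at most $2\Delta$ conflicts. □

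### 3.2 The cost of an arbitrary execution.

Fix an execution of FAS-Pivot, and view it as a sequence of steps that each split one call. A call is *pending* if it has been created but not yet split. A vertex is *clean* until it first errs, and *dirty* afterwards. It is *safe* if it never errs. A *cut* is a clean vertex that has already been a pivot. A *gap* is the set $(l,r)$ of vertices strictly between two consecutive cuts, where $0$ and $n+1$ serve as the outer ends.

**Lemma 3.3** *At any moment, if a gap $(l,r)$ contains a clean vertex, then there is a pending call $S$ such that*

*(i) $S\cap(l,r)$ is exactly the set of clean vertices of the gap, and*

*(ii) every other vertex of $S$ is dirty, and is either a neighbor of $l$ smaller than $l$ or a neighbor of $r$ larger than $r$.*

*In particular, the output places each dirty vertex of the gap either before all clean vertices of the gap or after all of them.*

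Proof. Initially we take $S=V$. A step in a call without clean vertices changes neither the gaps nor the set of clean vertices. So consider a step with pivot $k$ in the call $S$ that belongs to a gap $(l,r)$.

If $k$ is clean, the new gaps are $(l,k)$ and $(k,r)$. The set $S_k^-$ consists of the vertices of $S$ below $k$ that do not err and those above $k$ that err. The latter are dirty neighbors of $k$. Hence $S_k^-$ satisfies (i) and (ii) for $(l,k)$. The argument for $S_k^+$ is symmetric.

If $k$ is dirty, say $k<l$, the gap is unchanged. The vertices that remain clean go to $S_k^+$, and those that become dirty go to $S_k^-$. Hence $S_k^+$ satisfies (i) and (ii).

The last statement holds because $S$ is consecutive in the output. □

**Theorem 3.1** *Every pivot ranking $\pi$ of $G_L$ satisfies $\mathrm{inv}(\pi)\ge(\log_2e-O(1/L))\,|B|$.*

Proof. Since $|B|\le(K\ln2+O(1))n$, it suffices to show that $\mathrm{inv}(\pi)\ge(1-O(1/L))Kn$. We may therefore assume that $\mathrm{inv}(\pi)\le Kn$.

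Let $Z$ be the number of vertices that are not safe. Every error inverts a different conflict, so Lemma 3.2 gives
$$Z\le8\Delta KL=o(D/L). \tag{2}$$

Call a cut *major* if, just before it is chosen, its gap has at least $2D$ vertices. Claim 3.1 below shows that there are at most $21L$ major cuts.

A *window* is a set of $2D$ consecutive vertices. By (2) it contains a safe vertex, so it eventually contains a cut. Let $k$ be its first cut. Until $k$ is chosen the window lies in one gap, so $k$ is major. The farther end of the window is at a distance $a\in[D,2D-1]$ from $k$. Choose $j<\Delta$ with $d_j\le a<d_{j+1}$, and let $v$ be the vertex at distance $d_j$ from $k$ in the direction of that end. Then $v$ is a neighbor of $k$ in the window. We assign the window to the pair $(k,v)$. This pair receives at most
$$d_{j+1}-d_j=|k-v|/K \tag{3}$$
windows. We call it *blocked* if $v$ is already dirty before $k$ is chosen.

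We first bound the number of blocked pairs. Let $(k,v)$ be blocked, and let $p$ be the pivot at which $v$ first errs. Just before $p$ is chosen, $k$ and $v$ are clean and lie in a gap that contains a window. By Lemma 3.3 they are in the same call, and there are two cases.

- If $p$ is clean, it is a major cut. We set $k'=p$, and $k,v,k'$ is a walk.
- If $p$ is dirty, it is adjacent to an end $k'$ of the gap. The cut $k'$ is major, because the gap in which it was chosen contained the present one. Now $k,v,p,k'$ is a walk.

In both cases $k$ belonged to the call in which $k'$ was chosen, and it stayed clean. So $k$ and $k'$ are distinct nonadjacent major cuts. By Lemma 3.1 there are at most $6(21L)^2$ blocked pairs. By (3) they receive $O(L^2D/K)=O(D)$ windows in total. There are $n-2D+1$ windows, so the unblocked pairs receive $n-O(D)$ of them.

Now let $(k,v)$ be unblocked. By Lemma 3.3, the call in which $k$ is chosen contains $v$ and all safe vertices between $k$ and $v$. The vertex $v$ errs at $k$ and the safe vertices do not. Thus $v$ is inverted with $k$ and with all these safe vertices, which gives at least $|k-v|-Z$ inverted pairs.

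A vertex becomes dirty only once, and each of these inverted pairs has exactly one unsafe member. So no inverted pair is counted twice. Using (2) and (3),
$$\mathrm{inv}(\pi)\ge\Big(1-\frac ZD\Big)\sum_{(k,v)\text{ unblocked}}|k-v|\ge\Big(1-\frac ZD\Big)K\big(n-O(D)\big)=(1-O(1/L))Kn.\qquad\square$$

**Claim 3.1** *If $L$ is large and $\mathrm{inv}(\pi)\le Kn$, there are at most $21L$ major cuts.*

Proof. Call a major cut *full* if one of the two gaps that it creates has at least $2D$ vertices. Any two gaps that occur in the execution are nested or disjoint. Hence the major cuts that are not full are chosen in disjoint gaps, and there are at most $n/(2D)=L/2$ of them.

Let $k$ be full, say with $k+1,\dots,k+2D$ in one new gap. There are at least $K\ln(3/2)\ge0.4K$ indices $j$ with $d_j\le3D/2$. For each of them, $v=k+d_j$ is dirty after the step of $k$: if it was clean, then it was in the call and erred.

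The new gap contains at least $D/2$ vertices on each side of $v$. By Lemma 3.3 and (2), $v$ lies in at least $D/2-Z\ge D/3$ inverted pairs. At most $6\,\mathrm{inv}(\pi)/D\le6KL$ vertices have this property.

If there were $20L$ full cuts, Lemma 3.1 would give at least
$$20L\cdot0.4K-2\binom{20L}{2}\ge8KL-400L^2$$
such vertices. This exceeds $6KL$ when $L>200$. □

**Corollary 3.1** *For all $\varepsilon,\eta>0$ there is an unweighted instance with best-pivot ratio at least $1+\log_2e-\varepsilon$, and an instance with probability constraints and best-pivot ratio at least $1+2\log_2e-\varepsilon$. In both, no pair is tied, and the conflicts with respect to the unique optimal ranking are $\eta$-sparse.*

Proof. Fix $\beta\in(\frac12,1]$. Give an arc of $G_L$ weight $\beta$ if it is a conflict and weight 1 otherwise, and give the opposite arc the complementary weight. The majority tournament is $G_L$. If a ranking $\pi$ inverts $X$ conflicts, then by Lemma 3.2,
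$$\mathrm{cost}(\pi)=\beta|B|+\mathrm{inv}(\pi)-2\beta X\ge\beta|B|+\Big(1-\frac{16\Delta}{D}\Big)\mathrm{inv}(\pi).$$
For large $L$, it follows that $\sigma$ is the unique optimum and $OPT=\beta|B|$. By Theorem 3.1 the best-pivot ratio is at least $1+(\log_2e)/\beta-O(1/L)$. We take $\beta=1$ for the first statement and $\beta$ close to $\frac12$ for the second. □

## 4. A matching upper bound for sparse conflicts.

We now show that the constant in Theorem 3.1 is best possible when the conflicts are sparse. We follow a random balanced search tree for as long as its pivots are available. All implied constants in this section are absolute.

### 4.1 A random search tree.

Fix an integer $J$ with $2^J\ge2n$. Let $\theta=2^U$, where $U$ is uniform in $[0,1)$. Given $\theta$, let $z$ be uniform in $[0,\theta2^J)$. Consider the nested grids $z+\theta2^j\mathbb Z$ for all integers $j\le J$. The *height* of a grid point is the largest spacing of a grid that contains it.

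For $0<\rho\le2^J$, the points of height at least $\rho$ form one of these grids. Its spacing $s(\rho)$ depends only on $\theta$ and is distributed as $\rho2^U$. Given $\theta$, its shift is uniform.

Every subinterval of $[0,n)$ of positive length has a unique highest point. Indeed, it contains at most one point of the coarsest grid, and two points of the same smaller height have a higher point between them. For a vertex $i$, let $g_i$ be the highest point of $[i-1,i)$, and let $h_i>\frac12$ be its height.

Let $T$ be the binary search tree on $1,\dots,n$ in which the root of each subtree has the largest height in that subtree. The height at least halves from parent to child. If $u$ is a proper ancestor of $t$, then
$$|u-t|<h_u\qquad\text{and}\qquad h_t\le2|u-t|. \tag{4}$$
For the first inequality, the points $g_u\pm h_u$ have height at least $h_u$, so they lie outside the unit intervals of the subtree of $u$. For the second, $g_u$ and $g_t$ both lie in the grid of spacing $h_t$, so $h_t\le|g_u-g_t|<|u-t|+1$.

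**Lemma 4.1** *Let $u\ne t$ be vertices at distance $d$. Then*

*(i) $\Pr[u\text{ is an ancestor of }t]\le(\log_2e)/(2d)$, and*

*(ii) $\Pr[h_u\ge R,\ h_t\ge\rho]=O(1/(R\rho))$ whenever $\frac12\le\rho\le\min\{R,2n\}$.*

Proof. By (4), the probability in (i) is at most
$$\Pr[h_u\ge d]\le\mathbb E[1/s(d)]=\frac1d\int_0^12^{-x}\,dx=\frac{\log_2e}{2d}.$$

For (ii), note that $\Pr[h_u\ge R\mid\theta]\le1/R$. The event also requires that $|i\,s(\rho)-d|<1$ for some integer $i\ge1$. This is a condition on $\theta$ alone, so it suffices to show that it has probability $O(1/\rho)$.

If $d\le2$, the condition forces $\rho\le3$, and the bound is trivial. If $d\ge3$, then $i$ lies between $(d-1)/(2\rho)$ and $(d+1)/\rho$. These numbers differ by a factor of at most 4, so the possible values of $i$ satisfy $\sum1/i\le4$. Each value confines $s(\rho)$ to an interval of length $2/i$, and $s(\rho)$ has density at most $2/\rho$. The condition thus has probability at most $16/\rho$. □

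### 4.2 Following the tree.

We give each call a *frame* $(l,r)$, which is either empty or the vertex set of a subtree of $T$. The first call has frame $(0,n+1)$.

> **Tree-Pivot**$(S,l,r)$
>
> If $(l,r)$ is nonempty and its root $k$ in $T$ belongs to $S$,
>   output Tree-Pivot$(S_k^-,l,k)$, then $k$, then Tree-Pivot$(S_k^+,k,r)$.
> Otherwise the call is *terminal*:
>   run FAS-Pivot$(S)$ with uniformly random pivots.

**Theorem 4.1** *If $0<\eta\le1$ and $B$ is $\eta$-sparse, then the output $\pi$ of Tree-Pivot satisfies $\mathbb E[\mathrm{inv}(\pi)]\le(\log_2e+O(\eta))\,|B|$.*

Proof. Until we reach the terminal calls at the end of the proof, errors and pivots refer only to nonterminal calls of Tree-Pivot.

A vertex is a *stray* if it lies outside the frame of its call. It becomes a stray at its first error, and it remains on the same side of its frame from then on. The near end of its frame changes exactly when it errs again. So a stray is always adjacent to that end.

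Let $\mu(v)$ be the distance from a stray $v$ to the near end of its terminal frame, and let $\mu(v)=0$ if $v$ never strays. Put $W=\sum_v\mu(v)$. We first bound $W$, and then use it to bound all inversions.

*The total displacement.* We claim that
$$\mathbb E[W]\le(\log_2e+O(\eta))\,|B|. \tag{5}$$
We describe the case of a stray $v$ that is larger than its frame; the other case is symmetric. Let $k_1>k_2>\dots>k_s$ be the pivots at which $v$ errs. Then
$$\mu(v)=(v-k_1)+(k_1-k_s).$$
The vertex $k_1$ is both a neighbor and an ancestor of $v$. By Lemma 4.1(i), the first terms, summed over strays of both kinds, have expectation at most
$$\sum_v\sum_{u\in N(v)}|u-v|\cdot\frac{\log_2e}{2|u-v|}=|B|\log_2e.$$

The second term vanishes unless $s\ge2$. In that case let $g=k_1-k_2$. The frame in which $k_2$ is chosen ends at $k_1$, so the subtree of $k_2$ contains $k_1-1$. It also contains $k_s$. From (4) and $h_{k_2}>\frac12$ we obtain
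$$g/2\le h_{k_2}\le2g,\qquad k_1-k_s\le3g,\qquad h_{k_1}\ge(v-k_2)/2. \tag{6}$$
The last inequality holds because $k_1$ is an ancestor of both $v$ and $k_2$.

By Lemma 4.1(ii), a fixed triple $(v,k_1,k_2)$ occurs with probability $O\big(1/(g(v-k_2))\big)$. It therefore contributes $O(1/(v-k_2))$ to the expectation. For fixed $v$ and $k_2\in N(v)$, sparsity leaves at most $\eta(v-k_2)$ choices of $k_1$. The second terms thus contribute $O(\eta|B|)$, which proves (5).

*Inversions in nonterminal calls.* Suppose that a pair $x<y$ becomes inverted at the pivot $k$. If $k\le x$, then $y$ errs and $y-x\le\mu(y)$. If $k\ge y$, then $x$ errs and $y-x\le\mu(x)$. Each vertex strays on only one side, so these two cases account for at most $W$ pairs.

In the remaining case $x<k<y$, and both vertices err. We charge the pair to a member with the larger value of $\mu$, say $y$. Define $k_1,k_2,\dots$ and $g$ for $y$ as above, and note that $g\le\mu(y)$ if $k_2$ exists. There are three possibilities for $x$.

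- We have $k=k_1$. Then $x$ is a neighbor of $k_1$ within distance $\mu(x)\le\mu(y)$. There are at most $\eta\mu(y)$ such vertices.
- We have $k\ne k_1$, and $x$ is already a stray in the call in which $k_2$ is chosen. If that call has frame $(l,k_1)$, then $x$ is a neighbor of $l$ within distance $\mu(y)$. Again there are at most $\eta\mu(y)$ such vertices.
- Otherwise $x$ first errs at a pivot $p$ that is either $k_2$ or the pivot of a later call containing $y$. Then $p$ is an ancestor of $x$, so $|x-p|<h_p$. The heights of all these pivots sum to at most $2h_{k_2}\le4\mu(y)$, by (6). There are at most $4\eta\mu(y)$ such vertices.

Hence the nonterminal calls create at most $(1+6\eta)W$ inversions.

*Inversions in terminal calls.* By (1), it remains to show that the expected number of conflicts contained in terminal calls is $O(\eta|B|)$. Consider a terminal call with frame $(l,r)$, and put $\omega=r-l$. Let $\{x,y\}$ be a conflict in this call with $\mu(x)\le\mu(y)$.

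If $\mu(y)\ge\omega$, then $|x-y|\le3\mu(y)$. Over all terminal calls there are at most $3\eta W$ conflicts of this kind.

Otherwise $x$ and $y$ both lie in $(l-\omega,r+\omega)$, so the call has at most $9\eta\omega^2$ conflicts of this second kind. They cannot occur if the frame is empty, since every vertex of the call then has $\mu\ge1=\omega$.

If the frame is nonempty, its root $t$ is missing from the call. So $t$ has erred at an ancestor $u\in N(t)$. Also $\omega\le2h_t+2\le6h_t$, by (4). The expected number of conflicts of the second kind is therefore at most
$$O(\eta)\sum_t\sum_{u\in N(t)}\mathbb E\big[h_t^2\,\mathbf 1\{u\text{ is an ancestor of }t\}\big]. \tag{7}$$

Fix $t$ and $u$, at distance $d$. If $u$ is an ancestor of $t$, then $h_t\in[\rho,2\rho)$ for a power of two $\rho$ between $\frac12$ and $2d$, and $h_u\ge\max\{d,\rho\}$. By Lemma 4.1(ii), the expectation in (7) is
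$$\sum_\rho O\Big(\frac{\rho^2}{d\rho}\Big)=O(1).$$
So (7) is $O(\eta|B|)$. Together with (5), this proves the theorem. □

**Corollary 4.1** *Let $0<\eta\le1$, and consider the instances whose conflicts with respect to some optimal ranking are $\eta$-sparse. The supremum of their best-pivot ratios lies between $1+\log_2e$ and $1+\log_2e+O(\eta)$ in the unweighted case, and between $1+2\log_2e$ and $1+2\log_2e+O(\eta)$ under probability constraints.*

Proof. The lower bounds are Corollary 3.1. Every output of Tree-Pivot is a pivot ranking, so the upper bounds follow from Theorem 4.1 and Lemma 2.1. □

**Remark 4.1** *Tree-Pivot is given the reference ranking. Its purpose is to show that good pivots exist. The rule in the next section needs no such information.*

## 5. Better pivots for arbitrary tournaments.

We now drop the sparsity assumption. The following rule slightly favors vertices that split the current call evenly.

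> **Biased-Choice**$(S)$
>
> Repeat until a vertex is returned:
>   Draw $x,k,y$ independently and uniformly from $S$.
>   If $(x,k)\in A$ and $(k,y)\in A$, return $k$.
>   Otherwise return $k$ with probability $\frac{16}{17}$.

Let $m=|S|$. The rule returns $k$ with probability proportional to
$$f_k=1+\frac{q_k}{16},\qquad\text{where } q_k=\frac{|S_k^-|\,|S_k^+|}{m^2}.$$
Thus $1\le f_k\le\frac{65}{64}$.

The expected running time is $O(n\log n)$, given constant time access to the arcs. Indeed, in a tournament on $m$ vertices at most $m/4+1$ vertices have indegree below $m/8$, and the same holds for outdegrees. So for $m\ge8$, with probability bounded away from zero, both new calls have at most $7m/8$ vertices.

For the analysis, renumber the vertices of $S$ as $1,\dots,m$ in the reference order. All the following quantities refer to the tournament induced by $S$. Let $b$ be the number of conflicts, let $\delta_v$ be the degree of $v$, and put $Q=\sum_v\delta_v^2$. Sums over $e$ range over the conflicts $e=\{a,c\}$ with $a<c$, and we write $\ell_e=c-a-1$. We have
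$$\sum_e(\delta_a+\delta_c)=Q\qquad\text{and}\qquad4b^2/m\le Q, \tag{8}$$
where the inequality is Cauchy–Schwarz.

A pivot *decides* a pair if it belongs to the pair or separates its members. Let $\mathrm{dec}_k$ be the number of conflicts that $k$ decides, and let $\mathrm{inv}_k$ be the number of pairs that it decides in inverted order. Finally, define
$$\Lambda(S)=\frac1m\sum_e\ell_e,\qquad\Lambda(\emptyset)=0.$$

The first lemma shows that the bias gains on conflicts that are long relative to $m$. The second shows that short conflicts tend to become relatively longer. The effects of errors are measured by $Q$ in both.

**Lemma 5.1** $\displaystyle\sum_kf_k(2\,\mathrm{dec}_k-\mathrm{inv}_k)\ge\frac7{192}Q+b+\sum_e\frac{\ell_e^3}{48m^2}.$

Proof. The pairs that contain the pivot contribute $\sum_kf_k\delta_k\ge2b$. We attribute every other decided pair to the triple that it forms with the pivot. A triple $a<v<c$ then receives the following total.

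| Conflicts in the triple | Contribution |
|---|---|
| none, only $av$, or only $vc$ | $0$ |
| only $ac$ | $2f_v-f_a-f_c$ |
| $av$ and $ac$ | $f_c$ |
| $vc$ and $ac$ | $f_a$ |
| $av$ and $vc$ | $2f_a+2f_c-f_v$ |
| all three | $f_v$ |

Let $M$ be the number of triples with at least two conflicts. Then $M\ge\frac13\sum_v\binom{\delta_v}2=(Q-2b)/6$. Each such triple contributes at least 1, and we always have $|2f_v-f_a-f_c|\le\frac1{32}$. The left-hand side of the lemma is therefore at least
$$2b+\frac{31}{32}M+\frac1{16}\sum_e\sum_{a<v<c}(2q_v-q_a-q_c). \tag{9}$$

Put $\bar q_v=(v-1)(m-v)/m^2$. Since $|S_v^-|$ differs from $v-1$ by at most $\delta_v$, we have $|q_v-\bar q_v|\le\delta_v/m$. By (8), replacing $q$ by $\bar q$ changes the double sum by at most
$$\sum_e(4b/m+\delta_a+\delta_c)\le2Q.$$
The quadratic function $\bar q_v$ exceeds its chord between $a$ and $c$ by $(v-a)(c-v)/m^2$. Hence
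$$\sum_{a<v<c}(2\bar q_v-\bar q_a-\bar q_c)=\frac{\ell_e(\ell_e+1)(\ell_e+2)}{3m^2}\ge\frac{\ell_e^3}{3m^2}.$$
Substituting in (9) proves the lemma, because $\frac{31}{192}-\frac18=\frac7{192}$. □

**Lemma 5.2** $\displaystyle\sum_k\big(\Lambda(S_k^-)+\Lambda(S_k^+)\big)\ge\sum_e\ell_e\Big(\frac43-\frac{16\ell_e}{9m}\Big)-4b-4Q.$

Proof. Let $\tau(x)=(24m-16x)/(9m^2)$ be the tangent to $1/x$ at $x=3m/4$. For $0<x\le m$ we have $0<\tau(x)\le\min\{1/x,\,8/(3m)\}$.

Fix a conflict $e=\{a,c\}$ and a pivot $k>c$. Suppose first that $k$ is adjacent to neither $a$ nor $c$. Then $S_k^-$ contains $e$ and at least $\ell_e-\delta_k$ of the vertices between its ends. Also $|S_k^-|\le k-1+\delta_k$. The contribution of $e$ to $\Lambda(S_k^-)$ is thus at least
$$(\ell_e-\delta_k)\,\tau(|S_k^-|)\ge\ell_e\,\tau(k-1)-\frac{40\delta_k}{9m}.$$
If $k$ is adjacent to $a$ or $c$, the contribution is at least $0\ge\ell_e\tau(k-1)-1$. For $k<a$ the same bounds hold for $\Lambda(S_k^+)$, with $\tau(m-k)$ in place of $\tau(k-1)$. By (8), the subtracted terms sum to at most $80b^2/(9m)+Q\le4Q$.

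Now put $x=(a-1)/m$ and $y=(m-c)/m$, so that $x+y=1-(\ell_e+2)/m$. Since $\tau(m-i)=(8m+16i)/(9m^2)$,
$$\sum_{k>c}\tau(k-1)+\sum_{k<a}\tau(m-k)\ge\frac{8(x+y)+8(x^2+y^2)}9\ge\frac{8(x+y)+4(x+y)^2}{9}\ge\frac43-\frac{16(\ell_e+2)}{9m}.$$
We multiply by $\ell_e$, use $32\ell_e/(9m)\le4$, and sum over $e$. □

**Theorem 5.1** *For every tournament and every reference ranking, FAS-Pivot with Biased-Choice outputs a ranking $\pi$ with $\mathbb E[\mathrm{inv}(\pi)]\le(2-\frac1{2000})|B|$.*

Proof. Let $\gamma=\frac1{2000}$ and $\kappa=\frac1{250}$. We show by induction on $m$ that a call $S$ and its subcalls create at most $(2-\gamma)b-\kappa\Lambda(S)$ inversions in expectation. This is trivial for $m\le1$. For the inductive step it suffices to prove that
$$\sum_kf_k(2\,\mathrm{dec}_k-\mathrm{inv}_k)\ge\sum_kf_k\Big(\gamma\,\mathrm{dec}_k+\kappa\big(\Lambda(S)-\Lambda(S_k^-)-\Lambda(S_k^+)\big)\Big). \tag{10}$$

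A pivot that decides the conflict $\{a,c\}$ either lies between $a$ and $c$ or belongs to $N(a)\cup N(c)$. Hence $\sum_k\mathrm{dec}_k\le\sum_e\ell_e+Q$. Also $\sum_k\Lambda(S)=\sum_e\ell_e$. By Lemma 5.2 and $1\le f_k\le\frac{65}{64}$, the right-hand side of (10) is at most
$$\Big(\frac{65}{64}\gamma+4\kappa\Big)Q+4\kappa b+\sum_e\ell_e\Big(\frac{65}{64}(\gamma+\kappa)-\frac43\kappa+\frac{16\kappa}{9}\cdot\frac{\ell_e}m\Big).$$

We compare this with Lemma 5.1 term by term. The coefficient of $Q$ is less than $0.017<\frac7{192}$, and the coefficient of $b$ is less than 1. For the last sum, put $x=\ell_e/m$. Then
$$\frac{16\kappa}9x-\frac{x^2}{48}\le12\Big(\frac{16\kappa}9\Big)^2<0.00061,\qquad\text{while}\qquad\frac43\kappa-\frac{65}{64}(\gamma+\kappa)>0.00076.$$
So the term for $e$ is at most $\ell_e^3/(48m^2)$, and (10) follows. □

**Corollary 5.1** *FAS-Pivot with Biased-Choice, run on the majority tournament, has expected cost at most $(3-\frac1{2000})\,OPT$ on unweighted instances, and at most $(5-\frac1{1000})\,OPT$ under probability constraints. The same factors bound the best-pivot ratio.*

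Proof. Apply Theorem 5.1 with an optimal reference ranking, and then Lemma 2.1. □
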